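# Exact conditions for the correctness of learning traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the prediction of a learning curve by a sequence of least-squares fits to its growing initial segments. Vilares, Darriba and Ribadas state that, for every bounded, increasing and concave curve, the fitted asymptotes are monotonic and the fits converge uniformly. We show that these hypotheses are insufficient and find the exact condition for monotonicity, for sums of any number of power laws. Provided that the pattern can interpolate the curve, the asymptotes increase (resp. decrease) under every sampling scheme if and only if every interpolant underestimates (resp. overestimates) the curve after its last node. All the fits then exist and approach the true curve from one side, whichever global minimizers are chosen. The largest prediction error equals the error in the asymptote and decreases to zero.

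For a single power law, the condition means that the local exponent is monotonic. We also describe what happens without it. For arbitrary data, each new observation moves the asymptote in the direction of its prediction error. For equally spaced samples of a curve strictly concave in $\log x$, convergence is guaranteed when the gap to the final accuracy is $O(x^{-1/2}\log x)$, and no unbounded factor can be added to this rate.

## 1. Introduction

Labelled data are expensive, so it is useful to know in advance what a larger training set would achieve. The usual procedure is to measure the accuracy at several sample sizes, fit a saturating curve, and repeat the fit whenever a new measurement arrives. Training stops when the predictions are judged close enough to the truth.

This judgement is delicate because the learning curve rarely belongs to the fitted family. Moreover, the fitting problem is not convex. Its solution may fail to exist or to be unique, and it may jump when an observation is added.

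Two questions arise, which we name following Vilares et al. (2017). *Correctness* asks for which curves the successive fits approach the truth monotonically, with an error that can be bounded. *Robustness* asks what remains true for other curves and for irregular observations.

Section 2 reviews earlier answers and summarizes ours. Section 3 sets out the framework, and Section 4 proves the results on both questions. Section 5 applies them to familiar curves, and Section 6 concludes.

## 2. The state of the art

We first discuss work on learning curves, and then the approximation theory on which our proofs draw.

### 2.1. Working on correctness

Power laws have long been used to extrapolate learning curves (Frey and Fisher, 1999; see the survey by Viering and Loog, 2023). The closest work is Vilares et al. (2017), hereafter VDR. They call each fit a *learning trend*, the sequence of fits a *learning trace*, and the sequence of fitted asymptotes the *asymptotic backbone*.

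VDR assume a positive, strictly increasing and concave curve bounded by 100. Their Theorem 1 asserts that the backbone is monotonic and that the trace converges uniformly on $(0,\infty)$ to a function bounded by 100. Their Theorem 2 derives an error bound, which is computable only when the backbone decreases. Later work reuses the convergence statement (Vilares et al., 2022b) and seeks absolute error thresholds in the same framework (Vilares et al., 2022a). The original proof infers the monotonicity of the backbone from that of the curve and the trends. We shall see that this inference is invalid.

Other results concern a single window of observations. Brown and Grabovsky (2024) quantify the worst-case extrapolation of completely monotone functions. Ignatov (2026) shows that a fitted asymptote can reflect the shape of the curve rather than its limit. Canale (2026) expresses the slope of a linear log-log regression as an average of local slopes.

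### 2.2. Working on robustness

VDR propose to damp irregularities with *anchors*, which are artificial observations placed at infinity. Varah (1985) shows that least-squares fits by exponentials can be non-unique and very sensitive to the data. Mlodozeniec and Frei (2026) document a similar ambiguity for scaling laws and give a certified global fitting algorithm. A theorem about traces should therefore allow any choice of global minimizers.

### 2.3. An overview for exponential sums

In the variable $\log x$, sums of power laws are sums of exponentials. Their use in approximating completely monotone functions is classical (Kammler, 1979; Braess, 1986). Counting the zeros of residuals, and convexity relative to a family of interpolants, belong to that theory and to the theory of Chebyshev systems (Karlin and Studden, 1966). Our Theorems 2, 3 and 9 adapt those methods.

We also use two standard devices. One is the addition of optimality inequalities, as in comparative statics (Topkis, 1978). The other is the double crossing of standardized convex transforms (van Zwet, 1964). We know of no earlier result that orders the global least-squares fits on successive windows.

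### 2.4. Our contribution

Since the statement of VDR is false, we replace it with sharp ones.

- Theorem 5, the main result, gives a necessary and sufficient condition for a monotonic backbone. It allows any number of power laws, any sample positions and weights, and any global minimizers. It orders the entire forecasts, identifies their exact distance from the true curve, and proves that this distance tends to zero.
- Theorem 6 gives computable absolute error bounds for decreasing backbones and, up to any polynomial horizon, for increasing ones.
- Theorem 7 determines the direction of each step of the backbone for a single power law and arbitrary data.
- Theorem 8 gives the sharp decay rate that ensures convergence without the condition of Theorem 5. It includes a curve that satisfies all the hypotheses of VDR and has an unbounded backbone.

## 3. The formal framework

### 3.1. The mathematical support

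Zeros are real and counted with multiplicity. Signs are identified with $\pm1$.

**Definition 1.** A function $f$ *alternates* at $s_1<\dots<s_N$, *ending with* the sign $\sigma$, if $\sigma(-1)^{N-i}f(s_i)>0$ for all $i$. We then say that it *starts with* $\sigma(-1)^{N-1}$. It alternates *weakly* if the same holds with $\ge$. We use the same terms for finite sequences.

The following facts are classical.

**Theorem 1.** *Let $f(s)=\sum_j p_j(s)e^{-\lambda_js}$ be a nonzero finite sum, with polynomials $p_j$ and real $\lambda_1<\lambda_2<\cdots$.*

*(a) The function $f$ has at most $\sum_j(1+\deg p_j)-1$ zeros. If the $p_j$ are constants, it has at most as many zeros as $(p_j)$ has sign changes.*

*(b) If $f$ alternates weakly at $s_1<\dots<s_N$, it has at least $N-1$ zeros in $[s_1,s_N]$.*

*(c) If that alternation ends with $\sigma$ and the $p_j$ are constants, then $(p_j)$ has an alternating subsequence of length $N$ starting with $\sigma$.*

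*(d) If that alternation ends with $\sigma$, $N\ge2$, and $f'$ has at most $N-2$ zeros, then $\sigma f$ is positive and strictly increasing on $(s_N,\infty)$.*

**Proof.** Part (a) is in Pólya and Szegő (1976, Part V, Chapter 1).

For (b), write $f=qf_0$, where $q$ is a polynomial carrying the zeros in $[s_1,s_N]$ and $f_0>0$ there. If $\deg q\le N-2$, the divided difference of $q$ at the $s_i$ vanishes. Its terms have a common weak sign, so every $q(s_i)$ is zero, which is impossible.

For (c), the sign of $f$ near $+\infty$ is that of its first nonzero coefficient. If this is $\sigma$, apply (a) and (b). Otherwise $f$ alternates weakly at $N+1$ points. We then apply (a) and (b) and discard the first term of the resulting subsequence.

For (d), part (b) and Rolle's theorem show that $f$ has exactly $N-1$ zeros, and that $f'$ has none after the last of them. So $|f|$ is positive and strictly increasing on $(s_N,\infty)$. The sign $-\sigma$ there would give a weak alternation at $N+1$ points, and hence $N$ zeros. ∎

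In Section 5 we also need the Markov–Krein theorem (Karlin and Studden, 1966, Chapter II). Consider $2m$ continuous functions on a compact interval, no nontrivial combination of which vanishes at $2m$ distinct points. If a finite positive measure has at least $m$ interior points in its support, then some positive measure consisting of exactly $m$ interior atoms gives the same integrals to those functions.

### 3.2. The working hypotheses

A *learning curve* is a strictly increasing function $\mathcal A$ with a finite limit $L$. It is defined on an unbounded set $X\subseteq[1,\infty)$, such as $\mathbb N$ or a half-line. We put
$$t=\log x,\qquad T=\log X,\qquad F(t)=\mathcal A(e^t),\qquad F(\infty)=L .$$
Whenever $F$ is evaluated on an interval, that interval is understood to be intersected with $T\cup\{\infty\}$.

**Definition 2.** Let $m\ge1$ and $d=2m+1$. The *accuracy pattern of order $m$* is the family $\pi_m$ of functions
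$$g(t)=c-\sum_{j=1}^m a_je^{-b_jt}=c-\sum_{j=1}^m a_jx^{-b_j},\qquad c\in\mathbb R,\quad a_j>0,\quad 0<b_1<\dots<b_m .$$
We write $g(\infty)=c$.

The family $\pi_1$ is the power family used by VDR. By Theorem 1(a), the difference of two distinct members of $\pi_m$ has at most $d-1$ zeros. If that difference is not constant, its derivative has at most $d-2$ zeros.

**Definition 3.** A function $F$ on a set $T$ of at least $d$ real numbers is *admissible* of order $m$ if any $d$ points of its graph lie on a member of $\pi_m$. This member is unique, and we call it their *interpolant*. An admissible $F$ has *type* $\sigma$ if, for all $s_1<\dots<s_{d+1}$ in $T$, the interpolant $G$ at $s_1,\dots,s_d$ satisfies
$$\sigma\,(F-G)(s_{d+1})\ge0 .$$

We apply the same terms to $\mathcal A$. An admissible $F$ is strictly increasing and strictly concave. For $m=1$ the converse holds, as Section 5 shows.

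### 3.3. The notational support

**Definition 4.** A *learning scheme* consists of points $t_1<t_2<\cdots$ of $T$ tending to infinity, and weights $w_i>0$ with $\sum w_i=\infty$. Put $y_i=F(t_i)$. A *learning trend of level* $n\ge d$ is any global minimizer $g_n$ over $\pi_m$ of
$$S_n(g)=\sum_{i\le n}w_i\,(y_i-g(t_i))^2 .$$
A choice of one trend at each level is a *learning trace*. Its *asymptotic backbone* is the sequence $\alpha_n=g_n(\infty)$.

We denote by $E_n$ and $\operatorname{sd}_n$ the weighted mean and standard deviation over the first $n$ points. For a trend $g$ with residual $r=F-g$, let
$$\psi(b)=\sum_{i\le n}w_i\,r(t_i)\,e^{-bt_i}.$$
The normal equations are
$$\psi(0)=0,\qquad \psi(b_j)=\psi'(b_j)=0\quad(1\le j\le m).\tag{1}$$
In particular, $r$ is orthogonal to $1$ and to $g$. Hence $E_ng=E_nF$ and $\operatorname{sd}_ng\le\operatorname{sd}_nF$.

To pass from one level to the next, we write $t_*=t_{n+1}$ and let $\mathcal M(s)$ be the set of global minimizers over $\pi_m$ of
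$$S^s(g)=S_n(g)+s\,(F-g)(t_*)^2,\qquad 0\le s\le w_{n+1}.$$

## 4. The abstract model

### 4.1. Correctness

We first show that trends exist, then locate each trend relative to the curve, and finally compare consecutive trends. These three results also hold when $T$ is finite.

**Theorem 2.** *If $F$ is admissible, trends exist at every level $n\ge d$. Moreover, the pairs $(s,g)$ with $g\in\mathcal M(s)$ form a compact set, where $\pi_m$ carries the topology of its parameters.*

**Proof.** On the observed points, define
$$\kappa_b(t)=\frac{1-e^{-b(t-t_1)}}{1-e^{-b(t_2-t_1)}},\qquad \kappa_0(t)=\frac{t-t_1}{t_2-t_1},\qquad \kappa_\infty(t)=\mathbf 1_{t>t_1}.\tag{2}$$
These vectors depend continuously on $b\in[0,\infty]$. Enlarge $\pi_m$ to the family
$$\gamma+\sum_{j\le m}\lambda_j\kappa_{b_j},\qquad \lambda_j\ge0,\quad b_j\in[0,\infty].$$
The values at $t_1$ and $t_2$ are $\gamma$ and $\gamma+\sum\lambda_j$. So the sublevel sets of $S^s$ lie in a compact set of parameters, uniformly in $s$, and both assertions hold for the enlarged family. It remains to prove that every minimizer $g$ in that family has $m$ distinct exponents in $(0,\infty)$ with positive coefficients.

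Merge equal exponents, delete zero terms, and call the remaining exponents *atoms*. Suppose that only $k<m$ atoms lie in $(0,\infty)$. Let $\iota=1$ if $0$ is an atom and $\iota=0$ otherwise, and put $N=1+2k+\iota\le 2m$.

Let $U=\{t_1,\dots,t_n\}$, with $t_1$ removed if $\infty$ is an atom. In that case $N\le2m-1$, and orthogonality to $1$ and $\kappa_\infty$ gives $r(t_1)=0$. In both cases $U$ has at least $N+1$ points.

Given $s_1<\dots<s_{N+1}$ in $U$, choose a nonzero $\varphi(b)=\sum\xi_ie^{-bs_i}$ with a zero of order $1+\iota$ at $0$ and double zeros at the $k$ interior atoms. By Theorem 1(a), the $\xi_i$ alternate and there are no other zeros. Taking $\xi_1>0$, we have $\varphi>0$ on $(0,\infty)$ away from the atoms.

By construction, $\sum\xi_ig(s_i)=0$. At the points $s_i$, the function $F$ agrees with a member of $\pi_m$, at least one of whose exponents is not an atom. Therefore $\sum\xi_ir(s_i)<0$. It follows that *$r$ cannot alternate weakly at $N+1$ points of $U$ starting with $+$.*

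In particular, $r\ne0$ on $U$. Stationarity gives $\psi$ the same $N$ zeros as $\varphi$, so $r$ has at least $N$ sign changes on $U$. By the statement in italics, it has exactly $N$, and it is strictly negative at the first point of $U$. Thus $\psi$ has no further zeros, and
$$J(b):=\sum_iw_ir(t_i)\kappa_b(t_i)=\frac{-e^{bt_1}\psi(b)}{1-e^{-b(t_2-t_1)}}>0$$
on $(0,\infty)$ away from the atoms.

If there are fewer than $m$ atoms, adding a small multiple of such a $\kappa_b$ lowers $S_n$. Otherwise $0$ or $\infty$ is an atom, with some coefficient $\lambda>0$, and $J$ vanishes there. Move this atom to a nearby $b$, and put $\eta=b$ or $\eta=e^{-b(t_2-t_1)}$, respectively. The change in $S_n$ is $-2\lambda J(b)+O(\eta^2)$.

The ratio $J(b)/\eta$ has a positive limit. At $0$ this is because the zero of $\psi$ is exactly double, and at $\infty$ because $r(t_1)=0>r(t_2)$. So $S_n$ again decreases, a contradiction. ∎

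**Theorem 3.** *Let $F$ be admissible of type $\sigma$, and let $g$ be a trend of level $n$ with residual $r$. Then $\sigma r$ is nonnegative and nondecreasing on $[t_n,\infty)$, and $\sigma\psi\le0$ on $[0,\infty)$. If $S_n(g)>0$, then also $\sigma r>0$ on $[t_n,\infty)$ and $\sigma\psi''(b_j)<0$ for every $j$.*

**Proof.** Suppose that $r$ alternates weakly at $s_1<\dots<s_d$, ending with $\sigma$, and let $G$ be the interpolant at those points. Either $G=g$, or Theorem 1(d) applies to $G-g$. In both cases,
$$\sigma r(t)\ge\sigma(G-g)(t)\ge\sigma r(s_d)\ge0\qquad(t>s_d).$$
Replacing $s_d$ by $t$ and repeating the argument shows that $\sigma r$ is nondecreasing on $[s_d,\infty)$. This settles the case $S_n(g)=0$. It also shows that $r$ never alternates at $d+1$ points ending with $-\sigma$.

If $S_n(g)>0$, then (1) and Theorem 1(a) give at least $d$ sign changes among the residuals. So there are exactly $d$, and the last sign is $\sigma$. The preceding argument now gives the claims on $r$.

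Since $d$ is odd, the first nonzero residual has sign $-\sigma$, and so does $\psi$ near $+\infty$. The zeros listed in (1) are all the zeros of $\psi$, with their exact multiplicities. The claims on $\psi$ follow. ∎

The next result is the core of the argument. We raise the weight of the new observation continuously, and show that both the small movements and the jumps of a global minimizer go in the same direction.

**Theorem 4.** *Let $F$ be admissible of type $\sigma$, and let $g_n,g_{n+1}$ be any trends of levels $n$ and $n+1$. If a member of $\pi_m$ passes through the first $n+1$ observations, both trends equal it. Otherwise*
$$\sigma\,(g_{n+1}-g_n)>0\quad\text{on }[t_{n+1},\infty].$$
*In the latter case, if $\sigma=-$, the difference $g_{n+1}-g_n$ is also decreasing there.*

**Proof.** The first assertion follows from the uniqueness of interpolants, so assume that no such member exists. By Theorem 3, $\sigma r(t_*)>0$ for every $s$ and every $g\in\mathcal M(s)$.

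*Step 1: comparing two minimizers.* Let $g\in\mathcal M(s)$ and $\tilde g\in\mathcal M(\tilde s)$, and put $h=\tilde g-g$. Let $\psi$ and $\tilde\psi$ be the corresponding functions in (1). Then
$$\Phi(b):=\psi(b)-\tilde\psi(b)=\sum_{i\le n+1}\rho_ie^{-bt_i},$$
where $\rho_i=w_ih(t_i)$ for $i\le n$ and $\rho_{n+1}=s\,r(t_*)-\tilde s\,\tilde r(t_*)$.

If $s<\tilde s$, then $g\neq\tilde g$, because $\Phi(0)=0$. Adding the two optimality inequalities gives $\tilde r(t_*)^2\le r(t_*)^2$, so
$$\sigma h(t_*)\ge0\qquad\text{when }s<\tilde s.\tag{3}$$

Now let $s,\tilde s$ be arbitrary and $g\ne\tilde g$. Then $\rho\ne0$, since $n\ge d$. Also, $h$ is not constant: otherwise $\Phi$ would have $d\ge3$ zeros by (1), while $\rho$ would have at most one sign change. Write
$$h=h_0+\sum_{l\ge1} h_le^{-\beta_lt},\qquad 0<\beta_1<\beta_2<\cdots,\quad h_l\ne0\ \ (l\ge1).$$
Let $k$ be the number of sign changes of $(h_l)_{l\ge1}$, and let $\zeta$ be its last sign. Then $h'$ has at most $k$ zeros, and $h$ has sign $\zeta$ near $-\infty$.

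If $h_l>0$, then $\beta_l$ is an exponent of $g$, so $\sigma\Phi(\beta_l)=-\sigma\tilde\psi(\beta_l)\ge0$. If $h_l<0$, it is an exponent of $\tilde g$, so $\sigma\Phi(\beta_l)=\sigma\psi(\beta_l)\le0$. Including the zero at $0$, the function $\Phi$ alternates weakly at $k+2$ points, ending with $\sigma\zeta$. By Theorem 1(c),
$$\rho\text{ has an alternating subsequence of length }k+2\text{ starting with }\sigma\zeta.\tag{4}$$

*Step 2: the case $\sigma=-$.* Take $g=g_n$ and $\tilde g=g_{n+1}$. Dropping the last term in (4) shows that $h$ alternates at $k+1$ of the points $t_1,\dots,t_n$, starting with $-\zeta$. A point near $-\infty$ extends this to $k+2$ points. By Theorem 1(d), $|h|$ is positive and increasing on $(t_n,\infty)$. By (3), $h$ is negative there. This case is proved.

*Step 3: jumps when $\sigma=+$.* It suffices to find $\delta>0$ such that $h>0$ on $[t_*,\infty]$ whenever $0<\tilde s-s<\delta$. Indeed, we can then join $g_n$ to $g_{n+1}$ by a finite chain of minimizers.

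Suppose that no such $\delta$ exists. By Theorem 2, there are violating pairs with
$$s_\nu<\tilde s_\nu,\qquad s_\nu,\tilde s_\nu\to s,\qquad g^\nu\to g,\qquad \tilde g^\nu\to\tilde g,\qquad g,\tilde g\in\mathcal M(s).$$
Convergence of the parameters within $\pi_m$ implies uniform convergence on $[t_*,\infty]$, both of the functions and of their gradients with respect to the parameters.

Suppose that $g\ne\tilde g$. Both minimize the same objective, so $\rho_{n+1}=s\,h(t_*)$. By (4), $h$ alternates at $k+2$ points not exceeding $t_*$. Hence $|h|$ is positive and increasing on $[t_*,\infty)$. Passing to the limit in (3) gives $h\ge h(t_*)>0$ there. Then $\tilde g^\nu-g^\nu>0$ on $[t_*,\infty]$ for large $\nu$, a contradiction.

*Step 4: small movements when $\sigma=+$.* We are left with $g=\tilde g$. Let $\epsilon_\nu>0$ be the distance between the parameters of $g^\nu$ and $\tilde g^\nu$. Along a subsequence, $(\tilde g^\nu-g^\nu)/\epsilon_\nu$ converges uniformly on $[t_*,\infty]$ to a nonzero element $u$ of the tangent space
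$$V=\operatorname{span}\{1,\ e^{-b_jt},\ te^{-b_jt}:\ j\le m\}.$$
By (3), $u(t_*)\ge0$. We obtain the final contradiction by proving that $u>0$ on the compact interval $[t_*,\infty]$.

Give $V$ the inner product with weights $w_1,\dots,w_n,s$ at $t_1,\dots,t_n,t_*$. Let $\ell_j(f)$ be the coefficient of $-te^{-b_jt}$ in $f$. We identify parameter increments with elements of $V$. By (1), half the Hessian of $S^s$ at $g$ is then the form
$$B(f,\bar f)=\langle f,\bar f\rangle-\sum_jD_j\,\ell_j(f)\,\ell_j(\bar f),\qquad D_j=-\psi''(b_j)/a_j .$$
It is positive semidefinite. By Theorem 3, the $D_j$ are either all zero or all positive.

Subtract the normal equations of $g^\nu$ from those of $\tilde g^\nu$ and divide by $\epsilon_\nu$. The equation for $c$ shows that $(\tilde s_\nu-s_\nu)\tilde r^\nu(t_*)/\epsilon_\nu$ has a finite limit $\lambda\ge0$. In the limit, $B(u,f)=\lambda f(t_*)$ for all $f\in V$. Let $K_t\in V$ represent evaluation at $t$, and let $R_j\in V$ represent $\ell_j$. Then
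$$u=\lambda K_{t_*}+\sum_jD_j\,\ell_j(u)\,R_j.\tag{5}$$

We claim that any two of the vectors $R_j$ and $K_t$, with $t\in[t_*,\infty]$, have a positive inner product.

Fix a basis of $V$, with Gram matrix $\Gamma$. For a set $I$ of $d-1$ observed points, let $f_I(t)$ be the determinant of the basis evaluated at the points of $I$ and at $t$. Let $w_I$ be the product of the weights in $I$. For two functionals $\ell,\ell'$, written as coordinate vectors, the Cauchy–Binet formula applied to $\det(\Gamma+\ell\ell'^{\mathsf T})-\det\Gamma$ gives
$$\det\Gamma\cdot\ell^{\mathsf T}\Gamma^{-1}\ell'=\sum_Iw_I\,\ell(f_I)\,\ell'(f_I).\tag{6}$$

By Theorem 1(a), $f_I$ has exactly the $2m$ simple zeros $I$. Changing its sign does not affect (6), so take it positive after its last zero. It increases from that zero on, because $f_I'$ has at most $2m-1$ zeros. Thus $f_I\ge0$ on $[t_*,\infty]$, strictly so if $t_*\notin I$.

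Next apply to $f_I$, one factor at a time, the operator $\partial_t\prod_{i\ne j}(\partial_t+b_i)^2$. Each factor lowers the bound of Theorem 1(a) by one. By Rolle's theorem, each successive function attains its bound and is positive after its last zero. The final function is $(p+qt)e^{-b_jt}$ and has one zero, so $q>0$. Since
$$q=\ell_j(f_I)\,b_j\prod_{i\ne j}(b_i-b_j)^2,$$
we get $\ell_j(f_I)>0$. The claim now follows from (6). In particular, $K_{t_*}$ and all the $R_j$ are positive functions on $[t_*,\infty]$.

If the $D_j$ vanish, (5) finishes the proof. Otherwise put
$$z_j=\sqrt{D_j}\,\ell_j(u),\qquad v_j=\sqrt{D_j}\,\langle R_j,K_{t_*}\rangle>0,\qquad Q_{ij}=\sqrt{D_iD_j}\,\langle R_i,R_j\rangle>0 .$$
Equation (5) gives $z=\lambda v+Qz$. By the Perron–Frobenius theorem, the spectral radius $\varrho>0$ of the symmetric matrix $Q$ is a simple eigenvalue with a positive unit eigenvector $\xi$. For $f=\sum\sqrt{D_j}\,\xi_jR_j$ we have $0\le B(f,f)=\varrho-\varrho^2$. Hence $\varrho\le1$.

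If $\varrho<1$, then $z=\lambda\sum_{l\ge0}Q^lv$. Since $u\neq0$, we have $\lambda>0$, and (5) gives $u>0$ on $[t_*,\infty]$.

If $\varrho=1$, multiplying $z=\lambda v+Qz$ by $\xi^{\mathsf T}$ gives $\lambda=0$. Then $z$ is a nonzero multiple of $\xi$. By (5), $u$ has one strict sign on $[t_*,\infty]$, and that sign is positive because $u(t_*)\ge0$. ∎

We can now state the main result.

**Theorem 5 (Correctness).** *Let $\mathcal A$ be an admissible learning curve of any order $m$, and let $\sigma$ be a sign. The following are equivalent.*

*(i) The curve has type $\sigma$.*

*(ii) For every scheme and every trace, $(\sigma\alpha_n)_{n\ge d}$ is nondecreasing.*

*(iii) For every scheme, every trace and every $n\ge d$,*
$$\sigma g_n\le\sigma g_{n+1}\le\sigma F\quad\text{on }[t_{n+1},\infty].$$

*When these hold, every trace satisfies*
$$\sup_{t\ge t_n}|F(t)-g_n(t)|=|L-\alpha_n|,\tag{7}$$
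*and this quantity is nonincreasing and tends to $0$.*

**Proof.** Theorems 3 and 4 show that (i) implies (iii). Evaluating (iii) at infinity gives (ii).

Suppose that (i) fails at $s_1<\dots<s_{d+1}$. On this finite set, $F$ is admissible of type $-\sigma$ and does not agree with any member of $\pi_m$. For a scheme beginning with these points, Theorem 4 gives $\sigma\alpha_{d+1}<\sigma\alpha_d$. So (ii) implies (i).

Identity (7) follows from Theorem 3, and its monotonicity from (iii). It remains to prove that $\alpha_n\to L$. Since $\sum w_i=\infty$, we have $E_nF\to L$. If $\sigma=+$, this suffices, because
$$E_nF=E_ng_n<\alpha_n\le L .$$

For the other case, we first prove an inequality valid for any trend whose exponents are all at least some $b_0>0$. Put $u=e^{-b_0t}$ and $v=\alpha_n-g_n$. The ratio $v/u$ is nonincreasing. So $v/E_nv-u/E_nu$ has mean zero and can change sign only from $+$ to $-$. Its product with the decreasing function $v/E_nv+u/E_nu$ therefore has a nonnegative mean. This says that $\operatorname{sd}_nv/E_nv\ge\operatorname{sd}_nu/E_nu$. Since $\operatorname{sd}_nv\le\operatorname{sd}_nF$, we obtain
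$$0<\alpha_n-E_nF\le\frac{\operatorname{sd}_nF}{\operatorname{sd}_nu}\,E_nu.\tag{8}$$

Now let $\sigma=-$, and let $b_0$ be the least exponent of $g_d$. By Theorem 4, $g_n'\le g_d'$ for large $t$. Hence all exponents of $g_n$ are at least $b_0$.

By Theorem 3, the increments of $F$ after $t_d$ do not exceed those of $g_d$. So there is a constant $C$ such that $y_{i+1}-y_i\le C\,(u(t_i)-u(t_{i+1}))$ for all $i$. Expressing the variances through pairwise differences gives $\operatorname{sd}_nF\le C\operatorname{sd}_nu$. The right side of (8) is thus at most $C\,E_nu$, which tends to $0$. ∎

Equation (7) is uniform convergence to the true curve on the windows where predictions are made. Uniform convergence on $0<x<\infty$ is impossible unless the whole sequence of observations lies on one member of $\pi_m$. Indeed, by Step 1 above, the difference of two distinct consecutive trends is not constant, so it is unbounded as $x\to0$.

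A stopping criterion needs a bound that does not involve the unknown $L$.

**Theorem 6 (Absolute proximity).** *Let $\mathcal A$ be admissible of type $\sigma$, and let $j\ge i\ge d$.*

*(a) If $\sigma=-$, then $0\le g_j-F\le\alpha_i-y_i$ on $[t_j,\infty]$. This bound decreases to $0$.*

*(b) If $\sigma=+$ and $H\in T$ satisfies $H\ge t_j$, then on $[t_j,H]$*
$$0\le F-g_j\le\varepsilon_i(H):=y_i+(H-t_i)\,\frac{y_i-y_{i-1}}{t_i-t_{i-1}}-g_i(H).$$
*For each fixed $K>1$, we have $\varepsilon_i(H)\to0$ uniformly over $t_i\le H\le Kt_i$, that is, for horizons up to $x_i^K$.*

**Proof.** Part (a) follows from Theorem 5, because $y_i$ increases to $L$.

For (b), Theorems 3 and 5 give $0\le F-g_j\le F-g_i\le(F-g_i)(H)$ on $[t_j,H]$. The last term is at most $\varepsilon_i(H)$ by concavity. Concavity also bounds the slope in $\varepsilon_i(H)$ by $(L-y_p)/(t_i-t_p)$ for every $p<i$. Letting first $i$ and then $p$ tend to infinity gives
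$$t_i\,\frac{y_i-y_{i-1}}{t_i-t_{i-1}}\longrightarrow0.\tag{9}$$
Finally, $y_i-g_i(H)\le y_i-g_i(t_i)\le L-\alpha_i\to0$. ∎

Section 5 shows that a finite horizon is unavoidable in (b). Note also that (9) uses only concavity and boundedness.

### 4.2. Robustness

We now take $m=1$ and drop the assumption on the type. Monotonicity and convergence are treated separately.

#### 4.2.1. Irregularities in the observations

The next result requires no hypothesis on the observed values, beyond the existence of the two fits being compared.

**Theorem 7 (Sign rule).** *Let $n\ge3$, let $y_1,\dots,y_n,y_*$ be arbitrary real numbers, and let $t_*\in(t_n,\infty]$ and $w>0$. Suppose that $g$ minimizes $S=S_n$ over $\pi_1$, and that $\tilde g$ minimizes $\tilde S(f)=S(f)+w\,(y_*-f(t_*))^2$ over $\pi_1$. Then*
$$\operatorname{sign}\,(\tilde g-g)(t)=\operatorname{sign}\,(y_*-g(t_*))\qquad\text{for all }t\in[t_*,\infty].$$

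**Proof.** Rescale all the weights so that $\sum_{i\le n}w_i=1$. Let $z_b$ be the function $-e^{-bt}$, standardized so that $E_nz_b=0$ and $E_nz_b^2=1$. Put $\bar y=E_ny$ and $\gamma(b)=E_n(yz_b)$. The members of $\pi_1$ are the functions $\mu+pz_b$ with $p>0$, and
$$S(\mu+pz_b)=\text{const}+(\mu-\bar y)^2+p^2-2p\,\gamma(b).$$
Thus $g=\bar y+\gamma(b)z_b$, where $b$ maximizes $\gamma$ and $\gamma(b)>0$. Write $\tilde g=\mu+pz_{\tilde b}$ and $h=\tilde g-g$. Let $r_*$ and $\tilde r_*$ be the two residuals at $t_*$.

For $b'<b''$, the difference $z_{b'}-z_{b''}$ is a strictly convex function of $z_{b''}$. It is orthogonal to $1$ and to the increasing function $z_{b'}+z_{b''}$. So it changes sign twice on the data and is positive at $t_*$. Hence the positive number $z_b(t_*)$ is strictly decreasing in $b$.

If $r_*=0$, then $\tilde g$ also minimizes $S$, and $\tilde g(t_*)=g(t_*)$. This forces $z_{\tilde b}(t_*)=z_b(t_*)$, so $\tilde g=g$.

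Otherwise, let $\sigma=\operatorname{sign}r_*$. Optimality gives $|\tilde r_*|\le|r_*|$, so $\sigma h(t_*)\ge0$. If equality held, $\tilde g$ would minimize both objectives. The two normal equations for the constant would then give $r_*=\tilde r_*=0$. So $\sigma h(t_*)>0$.

Suppose that $\sigma(\tilde b-b)>0$. Then $f=\mu+pz_b$ satisfies $S(f)\le S(\tilde g)$ and
$$\sigma f(t_*)>\sigma\tilde g(t_*)>\sigma g(t_*).$$
Some proper convex combination of $f$ and $g$ agrees with $\tilde g$ at $t_*$. It lies in $\pi_1$ and, by strict convexity, has a smaller value of $S$ than $\tilde g$. This is impossible, so $\sigma(\tilde b-b)\le0$.

It follows that $\sigma h$ is a convex function of $z_{\max(b,\tilde b)}$. If $\sigma h(t_n)\le\sigma h(t_*)$, then $\sigma h$ is nondecreasing from $t_*$ on, and we are done. Otherwise $\sigma h$ is positive and strictly decreasing along $t_1,\dots,t_n,t_*$. We exclude this for each sign.

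Let $\sigma=-$. The normal equations of $\tilde g$ give $w\tilde r_*=E_nh<0$ and
$$p=\gamma(\tilde b)+w\tilde r_*z_{\tilde b}(t_*)<\gamma(b).$$
But $h$ increases along the data, so $p=\operatorname{sd}_n\tilde g>\operatorname{sd}_ng=\gamma(b)$, a contradiction.

Let $\sigma=+$. The minimizer of $\tilde S$ in $\operatorname{span}\{1,z_b\}$ is
$$\hat g=g+\frac{w\,r_*}{1+w+w\,z_b(t_*)^2}\,\bigl(1+z_b(t_*)\,z_b\bigr)\in\pi_1 .$$
Along the $n+1$ points, its increments exceed those of $g$, which exceed those of $\tilde g$. So $\hat g$ has a larger variance than $\tilde g$ on those points. Both are orthogonal projections of the observations onto spaces containing the constants. Hence $\tilde S(\hat g)<\tilde S(\tilde g)$, again a contradiction. ∎

In particular, $\alpha_{n+1}-\alpha_n$ has the sign of $y_{n+1}-g_n(t_{n+1})$. A given backbone is therefore monotonic exactly when its one-step prediction errors never take opposite signs. The case $t_*=\infty$ shows that an anchor always moves the asymptote in its own direction.

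#### 4.2.2. Irregularities in the shape of the curve

Convergence survives the loss of monotonicity if the curve approaches its limit fast enough. We consider equally spaced samples with equal weights, scaled so that $x_i=i$.

**Theorem 8 (Convergence threshold).** *Let $m=1$, $x_i=i$ and $w_i=1$.*

*(a) If $\mathcal A$ is admissible and $L-\mathcal A(x)=O(x^{-1/2}\log x)$, then every trace satisfies $\alpha_n\to L$ and $\sup_{t\ge t_n}|F-g_n|\to0$.*

*(b) Let $\omega(x)\to\infty$. There is an admissible, strictly increasing and concave curve $\mathcal A:[1,\infty)\to[97,99)$ such that*
$$99-\mathcal A(x)=O\bigl(\omega(x)\,x^{-1/2}\log x\bigr)$$
*and every trace has $\limsup\alpha_n=\infty$.*

**Proof.** Write $E=E_n$, $\Delta=L-\mathcal A$ and $\tau=\log(n/x)$. The letters $C$ and $c$ denote positive absolute constants. Put
$$\phi_b=\int_0^\tau e^{bs}\,ds,\qquad W=e^{\tau/3}.$$
Then $EW^2\le3$. For $0\le b\le1/4$, the function $\phi_b$ and its first two derivatives in $b$ are bounded by $CW$ on the data. Also,
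$$\operatorname{sd}_n\phi_b\ge\operatorname{sd}_n\tau\ge\operatorname{sd}_n(x/n)\ge1/4 .$$

Let $\chi_b$ be $\partial_b\phi_b$ minus its orthogonal projection onto $\operatorname{span}\{1,\phi_b\}$. By these bounds, the coefficients of the projection and their derivatives in $b$ are bounded uniformly in $n$. Hence
$$|\chi_b|\le CW,\qquad|\chi_b-\chi_0|\le CbW,\qquad\chi_0=\tau^2/2+O(1+\tau).\tag{10}$$
If a trend of level $n$ has exponent $b\le1/4$, its normal equations give
$$E(\Delta\chi_b)=0,\qquad \alpha_n-EF=p\Bigl(\frac1b+E\phi_b\Bigr),\qquad p=\frac{\operatorname{Cov}(\Delta,\phi_b)}{\operatorname{Var}\phi_b}.\tag{11}$$

*Part (a).* On $[t_n,\infty)$ we have $EF\le g_n\le\alpha_n$. Since $EF\to L$, it suffices to show that $\alpha_n-EF\to0$.

At levels with $b>1/4$, inequality (8) with $b_0=1/4$ bounds this difference by $C\operatorname{sd}_nF$, which tends to $0$. At the other levels, (10) and (11) give
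$$\alpha_n-EF\le \frac{C\,E(\Delta W)}{b},\qquad E(\Delta\chi_0)\le Cb\,E(\Delta W).\tag{12}$$

We now bound $E(\Delta\chi_0)$ from below. The function $\chi_0$ is a convex quadratic in $t$ and is orthogonal to the affine functions. Its two roots therefore lie in the range of the data. For any convex $f$, subtracting the chord through those roots shows that $E(f\chi_0)\ge0$. Here a function known only on the data is extended piecewise linearly.

Fix an integer $q\ge2$. For $x\le q$, let $\Delta_q$ be $\Delta$ minus the affine function of $t$ that agrees with it at $x=q$ and $x=q+1$. For $x>q$, let $\Delta_q=0$. Then $\Delta_q\ge0$, and $\Delta-\Delta_q$ is convex in $t$. So
$$E(\Delta\chi_0)\ge E(\Delta_q\chi_0)=\Bigl(\frac12\sum_i\Delta_q(i)+o(1)\Bigr)\frac{\log^2n}{n}.$$
By (9), $\Delta_q(i)\to\Delta(i)$ as $q\to\infty$. With $M=\sum_i\Delta(i)\in(0,\infty]$, Fatou's lemma gives
$$\liminf_{n\to\infty}\ \frac{n\,E(\Delta\chi_0)}{\log^2n}\ge \frac M2 .$$

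For large $n$, (12) thus yields $\alpha_n-EF\le C\,(E(\Delta W))^2/E(\Delta\chi_0)$. If $M=\infty$, this tends to $0$ because the hypothesis gives $E(\Delta W)=O(n^{-1/2}\log n)$. If $M<\infty$, it tends to $0$ because $E(\Delta W)\le Mn^{-2/3}$.

*Part (b).* Let $\mathcal A=99-\Delta$, where
$$\Delta(x)=x^{-2}+\sum_{k\ge1}\delta_k\max\{\log(n_k/x),0\}.$$
The terms are chosen recursively. Let $\Delta^\circ$ be $x^{-2}$ plus the first $k-1$ terms of the sum, and put
$$M_k=\sum_{i\ge1}\Delta^\circ(i)\in[1,\infty),\qquad \delta_k=kM_k\,n_k^{-1/2}\log n_k .$$

The $k$-th term is at most $kM_kn_k^{-1/2}\log^2n_k$ for $x\le\sqrt{n_k}$, and at most $2kM_kx^{-1/2}\log x$ for larger $x$. So we can choose an integer $n_k>n_{k-1}$ large enough that this term is everywhere at most
$$2^{-k}x^{-1/2}\max\{1,\omega(x)\log x\}.$$
We also require that $\delta_k\le\delta_{k-1}/2$ for $k\ge2$.

This gives the stated decay and $\Delta(1)\le2$. As a function of $t$, $\Delta$ is strictly decreasing and strictly convex. Hence $\mathcal A$ is concave in $x$, and it is admissible by the elementary first assertion of Theorem 9(b).

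Consider a trend of level $n=n_k$, with exponent $b$, for large $k$. On the data,
$$\Delta=\Delta^\circ+\delta\tau+\text{const},\qquad\delta_k\le\delta\le2\delta_k .$$
Compare the trend with the curves $\text{const}-\delta\phi_{b'}$ as $b'\downarrow0$. Its root mean square residual is then at most $\sqrt{E(\Delta^\circ)^2}\le M_kn^{-1/2}$. Hence some $f\in\operatorname{span}\{1,x^{-b}\}$ is such that $z=\tau-f$ has root mean square at most $2M_kn^{-1/2}/\delta\le 2/\log n$.

For every $i\le n/4$,
$$z(2i)-z(4i)-2^{-b}\bigl(z(i)-z(2i)\bigr)=(1-2^{-b})\log2 .$$
Squaring and summing gives $1-2^{-b}\le C/\log n$. Thus $b\le C/\log n$. Consequently (11) applies, and $|\chi_b|\le C\log^2n$ on the data.

Since $\tau=\phi_b-b\,\partial_b\phi_b+O(b^2W)$, the bounds (10) give
$$E(\tau\chi_b)=-b\,E\chi_0^2+O(b^2).$$
The moments of $\tau$ converge to those of a standard exponential variable. So $\chi_0$ tends to the Laguerre polynomial $(\tau^2-4\tau+2)/2$, and $E\chi_0^2\to1$. The first equation of (11) now yields, for large $k$,
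$$\frac{\delta b}{2}\le E(\Delta^\circ\chi_b)\le \frac{CM_k\log^2n}{n}.$$

Both $\Delta^\circ$ and $\phi_b$ decrease in $x$, so their covariance is nonnegative. Also, $\operatorname{Cov}(\tau,\phi_b)\ge\operatorname{Var}\tau\ge1/16$. Hence $p\ge c\delta$, and
$$\alpha_{n_k}-EF\ge\frac pb\ge\frac{c\,n\,\delta^2}{M_k\log^2n}\ge c\,k^2 .$$
As $EF\ge97$, the backbone is unbounded. ∎

The curve in (b) satisfies all the working hypotheses of VDR, and all its trends exist. Yet no trace converges uniformly to a bounded function on any half-line.

## 5. The test cases

We finally identify broad classes of curves to which Theorem 5 applies.

**Theorem 9.**

*(a) Let $\mathcal A(x)=L-\int x^{-b}\,d\mu(b)$ be finite on $X$, where $\mu$ is a positive measure on $(0,\infty)$ with at least $m$ points in its support. Then $\mathcal A$ is admissible of order $m$ and has type $+$.*

*(b) For $m=1$, admissibility is equivalent to $F$ being strictly increasing and strictly concave. Suppose further that $\mathcal A$ is $C^2$ on a half-line, with $\mathcal A'>0$ and a positive local exponent*
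$$\beta(x)=-1-\frac{x\,\mathcal A''(x)}{\mathcal A'(x)}=-\frac{F''(t)}{F'(t)} .$$
*Then $\mathcal A$ has type $+$ (resp. $-$) if and only if $\beta$ is nonincreasing (resp. nondecreasing).*

**Proof.** *Part (a).* Given $s_1<\dots<s_d$, define $\kappa_b$ by (2) at these points. For $2\le i\le d$,
$$F(s_i)-F(s_1)=\int\kappa_b(s_i)\,(e^{-bs_1}-e^{-bs_2})\,d\mu(b).$$
A nontrivial combination of the $2m$ functions $b\mapsto\kappa_b(s_i)$ has the form $\varphi(b)/(e^{-bs_1}-e^{-bs_2})$, where $\varphi(b)=\sum_{i\le d}\xi_ie^{-bs_i}$ and $\varphi(0)=0$. It vanishes at $0$ only if that zero of $\varphi$ is multiple, and at $\infty$ only if $\xi_1=0$. By Theorem 1(a), it has at most $2m-1$ distinct zeros in $[0,\infty]$. The Markov–Krein theorem now provides the interpolant $G$.

Given a further point $s_{d+1}>s_d$, choose $\varphi(b)=\sum_{i\le d+1}\xi_ie^{-bs_i}$ with a zero at $0$, double zeros at the exponents of $G$, and $\xi_1>0$. By Theorem 1(a), $\xi_{d+1}<0$ and $\varphi\ge0$ on $(0,\infty)$. The type follows from
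$$\xi_{d+1}\,(F-G)(s_{d+1})=\sum_i\xi_i\,(F-G)(s_i)=-\int\varphi\,d\mu\le0 .$$

*Part (b).* For three points, $\kappa_b(s_3)$ takes every value strictly between $1$ and $(s_3-s_1)/(s_2-s_1)$ as $b$ runs over $(0,\infty)$. This proves the first assertion. For the second, we must show that type $\sigma$ is equivalent to the convexity of $\sigma\log F'$.

Assume this convexity, and let $G$ interpolate at $s_1<s_2<s_3$. Since $\log G'$ is affine, $\sigma(\log F'-\log G')$ is convex. By Rolle's theorem it vanishes twice before $s_3$, so it is nonnegative afterwards. Hence $\sigma(F-G)\ge0$ after $s_3$.

If the convexity fails, there are $p_1<p_2<p_3$ and $g\in\pi_1$ such that $\sigma(F'-g')$ has the signs $-,+,-$ at these points. To obtain $g$, take for $\log g'$ a slight shift of a chord of $\log F'$. Its slope is negative because $\beta>0$.

Put $s_1=p_1$ and $s_4=p_3$. Let $s_2$ minimize $\sigma(F-g)$ on $[p_1,p_2]$, and let $s_3$ maximize it on $[p_2,p_3]$. Along these four points, $\sigma(F-g)$ falls, rises and falls.

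Let $G$ interpolate $F$ at the first three. Then $\sigma(G-g)$ falls and rises. Its derivative has at most one zero, so it keeps rising after $s_3$. Thus $\sigma(F-G)(s_4)<0$, and the curve does not have type $\sigma$. ∎

**Increasing backbones.** Sums of at least $m$ power laws with distinct exponents have type $+$. So does $L-a(\log x)^{-\gamma}$ on $[2,\infty)$, for $a,\gamma>0$ and every order $m$, since it corresponds to $d\mu$ proportional to $b^{\gamma-1}db$.

**Decreasing backbones.** Let $m=1$, and let all the parameters be positive. The shifted power law $L-a(x+x_0)^{-b}$ has type $-$ on $x>x_0/b$. The curve $L-ae^{-\lambda x^\gamma}$ has type $-$ where $\lambda x^\gamma>1$.

**A backbone that is not monotonic.** Take the accuracies $82,\ 90,\ 94,\ 96.5,\ 96.9$ at $x=2,4,8,16,32$. They lie on an admissible curve of order $1$ bounded by 100. The first trend is $98-32/x$, which predicts $96$ at $x=16$ and $97$ at $x=32$. By Theorem 7, $\alpha_4>\alpha_3$, and $g_4$ predicts more than $97$ at $x=32$. A second application gives $\alpha_5<\alpha_4$.

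**The need for a horizon.** Take a curve of type $+$ as in Theorem 9(b), with $L<100$. After $t_i$, replace $F'(t)$ by $F'(t_i)e^{-b(t-t_i)}$, where $0<b\le\beta(x_i)$. The function $\log F'$ remains decreasing and convex. By the preceding proof, the new curve is therefore admissible of type $+$. Its limit is $y_i+F'(t_i)/b$, which can be any number in $[L,100]$. So no rule based on the first $i$ observations, with or without anchors, can certify over this class an upper bound below 100 for the final accuracy.

## 6. Conclusions

Increase and concavity do not make a learning trace correct. For admissible curves, a backbone that moves in a fixed direction under every scheme is equivalent to a one-sided condition on interpolants. That condition orders all the forecasts and makes their error decrease to zero. It covers mixtures of power laws at every order, and curves with a positive monotonic local exponent at order one. Without it, the sign rule still determines each step of the backbone for a single power law, and $x^{-1/2}\log x$ is the sharp rate that guarantees convergence for admissible curves under equal spacing.

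The results concern global least-squares minimizers and, apart from Theorem 7, exact observations. We have not proved convergence under noise, for local solvers, or for recursively anchored traces.
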